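# AN ELEMENTARY PROOF OF CORRECTED BIAS AND VARIANCE EXPANSIONS FOR LOCAL POLYNOMIAL REGRESSION WITH SELECTION BIASED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that a regression curve with one covariate is fitted by local polynomials of degree $p$ from $s\ge1$ selection-biased samples of total size $N$, with weights taken from Vardi's nonparametric maximum likelihood estimator. Theorem 3.1 of Wu (2000) expands the mean and covariance of the linearized error of this fit at an interior point. We show that the theorem is false as printed, and give a short proof of a corrected version. The correction adds a remainder to the mean and three integrability conditions on the weight functions, none of which can be omitted. The conditions hold, for example, if the sum of the weight functions is bounded away from zero and infinity. In that case, under Wu's other assumptions, the covariance formula holds for all bandwidths with $h\to0$ and $Nh\to\infty$, and his two bias formulas hold when $Nh^{p+1}\to\infty$ and $Nh^{p+2}\to\infty$, respectively. These rates cannot be weakened in general. The proof uses a counting argument, one quadratic inequality and conditioning. It needs no limit theorem for Vardi's estimator.

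*Key words and phrases:* Graph Laplacian, local polynomials, nonparametric maximum likelihood estimator, ratio bias, selection-biased sample.

## 1. Introduction

Let $(Y,X)$ be a pair of real random variables with distribution $F$, a joint density, and marginal density $f_X$. Write

$$Y=m(X)+\epsilon,\qquad m(x)=E(Y|X=x),\qquad \sigma^2(x)=E(\epsilon^2|X=x).$$

Under selection bias one observes $s\ge1$ independent samples, of which the $i$th consists of $n_i$ independent draws from

$$dG_i=\frac{w_i}{W_i}\,dF,\qquad W_i=\int w_i\,dF\in(0,\infty).\tag{1.1}$$

The functions $w_i(y,x)\ge0$ are known and the constants $W_i$ are not. Length-biased samples and samples stratified on the response are the usual examples.

The nonparametric maximum likelihood (NPML) estimator of $F$ is due to Vardi (1982, 1985), and its limit theory to Gill, Vardi and Wellner (1988). Jones (1991) and Ahmad (1995) smoothed it in the one-sample case. Wu (2000) used it to construct local polynomial estimators from several samples. His main result, Theorem 3.1, states that their bias is the same as under direct sampling, while their variance depends on the $w_i$. The difficulty is that each NPML weight depends on all the data through nonlinear equations. Wu computes moments with deterministic weights and then appeals to a uniform approximation, Lemma 6.1 of Wu (1997). We know of no other proof.

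Three lines of related work are close to our argument. Clémençon and Laforgue (2022) gave finite-sample deviation bounds for Vardi's estimator. Micaletto (2026, Theorem 13) linearized the estimated ratios $W_i/W_j$, with high probability, in terms of the Laplacian of the graph of overlaps between samples. The same Laplacian appears below, and such Laplacians are also familiar from paired comparisons (Shah et al. (2016)). For $s=1$ the NPML estimator is self-normalized importance sampling, whose bias of order $1/N$ is treated by Agapiou et al. (2017) and Deligiannidis et al. (2024, Theorem 2.1). The latter authors use the one-sample form of our condition B(b).

In this article we reduce Wu's theorem to a pair of moment bounds that involve no smoothing, and prove those bounds directly. Multiplying the estimating equations by the unknown vector and summing gives an inequality that locates their solution at once. Consistency, empirical processes and concentration inequalities are therefore not needed. The only external result in the proof is Vardi's criterion for the estimator to exist.

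We do not prove the statement exactly as printed, because it is false. Its bias formulas fail for small bandwidths, even with bounded weights. Its variance formula can fail without integrability conditions on the weights. Our theorem has the same three parts and the same constants, with these two defects repaired.

Section 2 defines the estimators, Section 3 states the results, and Section 4 gives the counterexamples. The proofs are in the two appendices, which do not use Section 4.

## 2. Estimation Methods

### 2.1. Nonparametric maximum likelihood weights

Let $Z_a=(Y_a,X_a)$, $a=1,\ldots,N$, be the pooled observations, $P_N$ their empirical distribution, and $\lambda_{n_i}=n_i/N$. For a measure $\nu$ we write $\nu\phi=\int\phi\,d\nu$. The NPML estimator is $d\widehat F_N=\widehat J_N\,dP_N$, where

$$\widehat J_N=\Big[\sum_{i=1}^s\frac{\lambda_{n_i}w_i}{\widehat W_i}\Big]^{-1},\qquad P_N\widehat J_N=1,\qquad P_N(w_i\widehat J_N)=\widehat W_i,\quad i=1,\ldots,s.\tag{2.1}$$

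These equations are equivalent to (2.3)–(2.5) of Wu (2000).

Draw an arrow from $i$ to $j$ if $w_i>0$ at some observation of the $j$th sample. Let $\Omega$ be the event that this directed graph on $\{1,\ldots,s\}$ is strongly connected. On $\Omega$, (2.1) has a unique positive solution (Vardi (1985); Gill, Vardi and Wellner (1988, Theorem 1.1)). Off $\Omega$ we set $\widehat J_N=0$.

### 2.2. Local polynomials

Fix a point $x_0$, a degree $p\ge1$, a kernel $K$ and a bandwidth $h$. The NPML local polynomial fit minimizes

$$\int\Big[y-\sum_{k=0}^pb_k(x-x_0)^k\Big]^2K\Big(\frac{x-x_0}{h}\Big)\,d\widehat F_N(y,x),$$

and its $k$th coefficient estimates $m^{(k)}(x_0)/k!$. The fit need not have moments. Wu therefore replaces the matrix of the normal equations by its leading term and studies the resulting linearized error $\mathcal R(x_0)$, defined in his (3.2).

To write it down, let $\mu_l=\int u^lK(u)du$, $\mathbf S_0=(\mu_{k+l})_{0\le k,l\le p}$ and $\mathbf c_l=(\mu_{l+1},\ldots,\mu_{l+p+1})^T$. Let $e_{k+1}$ be the $(k+1)$th unit vector and $m_p$ the Taylor polynomial of $m$ of degree $p$ at $x_0$. In terms of the equivalent kernel (Ruppert and Wand (1994); Fan and Gijbels (1996))

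$$K_k^*(u)=e_{k+1}^T\mathbf S_0^{-1}(1,u,\ldots,u^p)^TK(u),$$

the component $\mathcal R_k=e_{k+1}^T\mathcal R(x_0)$ is given by

$$h^k\mathcal R_k=\widehat F_N\phi_k,\qquad \phi_k(y,x)=\frac{K_k^*((x-x_0)/h)}{hf_X(x_0)}\,[y-m_p(x)].\tag{2.2}$$

## 3. Asymptotic Properties

### 3.1. Assumptions

The first three conditions are taken from Wu (2000). His A3 also asks for higher moments and piecewise continuous weights, which we do not need.

**A1:** $\sum_iw_i>0$ on the support of $F$.

**A2:** The graph on $\{1,\ldots,s\}$ that has an edge between $i$ and $j$ whenever $F(w_iw_j>0)>0$ is connected.

**A3:**

(a) $m$ has a continuous $(p+1)$th derivative near $x_0$.

(b) $f_X$ is continuous near $x_0$, and $EY^2<\infty$.

(c) $\lambda_{n_i}\to\lambda_i>0$ for every $i$.

(d) $K$ is a compactly supported, square integrable probability density with $\mu_l=0$ for odd $l\le2p+1$.

(e) $h\to0$ and $Nh\to\infty$.

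Define

$$J=\Big[\sum_{i=1}^s\frac{\lambda_iw_i}{W_i}\Big]^{-1},\qquad\delta(t)=E[\epsilon^2J(Y,X)\,|\,X=t].$$

As Wu's statement presupposes, the limits $\delta(x_0-)$ and $\delta(x_0+)$ are assumed throughout to exist and be finite. Let $\mathbf V(x_0)$ be the matrix with entries

$$\delta(x_0-)\int_{-\infty}^0u^{k+l}K^2(u)du+\delta(x_0+)\int_0^\infty u^{k+l}K^2(u)du,\qquad 0\le k,l\le p.$$

We add the following condition.

**B:**

(a) $FJ<\infty$.

(b) $Fw_i^{1+\eta}<\infty$ for some $\eta>0$ and all $i$.

(c) $E[(1+\epsilon^2)J1_{[J>M]}\,|\,X=t]\to0$ as $M\to\infty$, uniformly for $t$ near $x_0$.

**Remark 3.1.** B(a) and B(c) are automatic if $J$ is bounded. B(b) holds for bounded weights, and for length bias by A3(b).

For $s=1$, all of B is implicit in the original proof, which takes expectations involving $\sup|\widehat J_N-J|=|\widehat W_1/W_1-1|\sup J$. Unless $w_1$ is constant, this supremum has finite mean only if $J$ is bounded and $E\widehat W_1<\infty$. Since $\widehat W_1\ge\min_aw_1(Z_a)$, the latter gives $[G_1(w_1>t)]^N=O(1/t)$, which implies B(b).

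### 3.2. Bias and variance

**Theorem 3.1.** *Suppose that $f_X(x_0)>0$ and that* A1, A2, A3 *and* B *hold. Let $0\le k,l\le p$.*

(a) *The covariances satisfy*

$$\operatorname{cov}(\mathcal R_k,\mathcal R_l)=\frac{e_{k+1}^T\mathbf S_0^{-1}\mathbf V(x_0)\mathbf S_0^{-1}e_{l+1}+o(1)}{Nh^{1+k+l}f_X(x_0)}.\tag{3.1}$$

(b) *If $p-k$ is odd, then*

$$E\mathcal R_k=h^{p+1-k}\Big\{\frac{m^{(p+1)}(x_0)}{(p+1)!}\,e_{k+1}^T\mathbf S_0^{-1}\mathbf c_p+o(1)\Big\}+h^{-k}r_N.\tag{3.2}$$

(c) *If $p-k$ is even, and $m^{(p+2)}$ and $f_X'$ exist and are continuous near $x_0$, then*

$$E\mathcal R_k=h^{p+2-k}\Big\{\Big[\frac{m^{(p+2)}(x_0)}{(p+2)!}+\frac{f_X'(x_0)m^{(p+1)}(x_0)}{f_X(x_0)(p+1)!}\Big]e_{k+1}^T\mathbf S_0^{-1}\mathbf c_{p+1}+o(1)\Big\}+h^{-k}r_N.\tag{3.3}$$

*In* (b) *and* (c), *$r_N=o(N^{-1}h^{-1/2})$. If $\sigma^2$ is bounded near $x_0$, then $r_N=O(N^{-1})$.*

**Proof.** See Appendix B.

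**Remark 3.2.** Part (a) is Wu's (3.5), without his lower bound on $h$. We write $o(1)$ additively because the leading constants may vanish.

Put $\alpha=p+1$ in (b) and $\alpha=p+2$ in (c). The term $r_N$ can be dropped, which gives Wu's (3.7) and (3.8), in either of two cases:

- $Nh^{\alpha+1/2}$ is bounded away from zero. This includes the optimal order $h\asymp N^{-1/(2\alpha+1)}$.
- $Nh^\alpha\to\infty$ and $\sigma^2$ is bounded near $x_0$. For bounded weights the condition on $\sigma^2$ is automatic, since then $\sigma^2\le C\delta$.

For every bandwidth in A3(e) we have $r_N^2=o((Nh)^{-1})$. Hence $r_N$ never affects the leading terms of the mean squared error $E\mathcal R_k^2$.

### 3.3. The effect of estimating the weights

Let $\overline G=\sum_i\lambda_{n_i}G_i$ and $\overline J=[\sum_i\lambda_{n_i}w_i/W_i]^{-1}$. By A3(c), $\overline J/J\to1$ uniformly. By (1.1) and A1, $\overline J\,d\overline G=dF$, so that

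$$E\,P_N(\overline J\phi)=F\phi.\tag{3.4}$$

All that Theorem 3.1 requires of the NPML estimator is the following comparison with this unbiased average.

**Proposition 3.1.** *Suppose that* A1, A2, A3(c), B(a) *and* B(b) *hold. Put $\tau=\min\{1,(1+J)/N\}$ and $\beta(\phi)=F[(1+J)|\phi|]$. There is a constant $C$ such that, for all large $N$ and all $\phi$ with $\beta(\phi)<\infty$,*

$$|E\widehat F_N\phi-F\phi|\le\frac CN\,\beta(\phi),\tag{3.5}$$

$$E\big[\widehat F_N\phi-P_N(\overline J\phi)\big]^2\le\frac CN\big[\beta(\phi)^2+F(\tau J\phi^2)\big].\tag{3.6}$$

**Proof.** See Appendix A.

## 4. Comparison with the Original Statement

Wu states (3.1) without B, for $h\ge cN^{(r-1)/(1+k+l)}$. He states (3.2) and (3.3) without B and without $r_N$, for $h\le cN^{-r/[2(\alpha-k)]}$. Here $c>0$ and $0<r<1$.

The examples below satisfy all of his assumptions. In each, $s=1$, $x_0=0$, $X$ is uniform on $[-1/2,1/2]$, and $K$ is the uniform density on $[-1,1]$. We drop the sample index and write $\pi_a=\widehat W/[Nw(Z_a)]$ for the mass of $\widehat F_N$ at $Z_a$.

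### 4.1. The remainder cannot be omitted

Let $Y=X^\alpha+g(X)\xi$, where $g(x)=1+1_{[x\ge0]}$ and $\xi$ is uniform on $[-1,1]$ and independent of $X$. Let $w=2+\xi$ on the support of $F$, truncated to $[1,3]$ elsewhere. Then B holds and $m_p=0$.

Under $G$, $X$ is still uniform and independent of $\xi$. The $\pi_a$ depend only on the $\xi_a$, and $\sum_a\pi_a\xi_a=\widehat W-2$. Therefore

$$E(h^k\mathcal R_k)=h^\alpha\int u^\alpha K_k^*(u)du+(E\widehat W-2)\int g(u)K_k^*(u)du.\tag{4.1}$$

The first term is the claimed bias. For the second, $\widehat W=2/A$, where $A=P_NJ\in[2/3,2]$ has mean $1$ and variance $(\log3-1)/N$. Thus

$$E\widehat W-2=2E[(A-1)^2/A]\asymp N^{-1}.$$

If the last integral in (4.1) is nonzero, the printed formula holds if and only if $Nh^\alpha\to\infty$. For $k=0$ that integral is $3/2$, whatever $p$ is. So the printed parts (b) and (c) fail for $h=N^{-3/4}$, and the rate $Nh^\alpha\to\infty$ is sharp. The faulty step is Wu's (A.5), where $\sup|\widehat J_N-J|$ is factored out of a sum whose terms have both signs.

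Reversing the printed inequality for $h$ is not enough. For $p=4$ and $k=3$ the last integral in (4.1) is $-35/32$, and $h=N^{-2/9}$ satisfies the reversed inequality while $Nh^5\to0$. The reversed inequality does imply $Nh^\alpha\to\infty$ if $2k\le\alpha$. For larger $k$, Wu's lower bound in part (a), with $l=k$, implies it.

### 4.2. No part of condition B can be omitted

Take $p=1$ and $k=0$, so that $K_0^*=K$. Each example violates one part of B and satisfies the other two.

*Without* B(a). Let $Y=X^2+\xi$ with $\xi$ as above. Let $w=(x+1/2)^2$ for $x>-1/2$, and $w=1$ otherwise. Then $G(J>t)=(3t)^{-3/2}$ for $t\ge1/3$, so $N^{1/3}(P_NJ-1)$ has a nondegenerate stable limit (Feller (1971, Section XVII.5)).

Now $\mathcal R_0=P_N(J\phi_0)/P_NJ$, and the numerator has mean $\mu_2h^2$ and variance $O((Nh)^{-1})$. For $h=N^{-1/20}$ its relative error is $O_p(N^{-3/8})=o_p(N^{-1/3})$. Hence $N^{1/3}[\mathcal R_0/(\mu_2h^2)-1]$ also has a nondegenerate limit. It follows that $Nh\operatorname{var}\mathcal R_0\ge cN^{1/3}h^5\to\infty$, contrary to (3.1).

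*Without* B(b). Let $Y$ be independent of $X$, with density proportional to $|y|^{-5}(\log|y|)^{-2}$ on $|y|\ge2$, and let $w=y^4$. If $|X_a|\le h$ and $Y_a>t$ for all $a$, then $\mathcal R_0>t/(2h)$. For $t\ge2$ and $h\le1/2$ this event has probability $(h\log2/\log t)^N$. Thus $E|\mathcal R_0|=\infty$.

*Without* B(c). Let $Y$ be uniform on $[-1,1]$ and independent of $X$. Let $w=e^{-1/|x|}$ on the set $\mathcal A=\{x\ne0,\ 1-e^{-1/|x|}<|y|<1\}$, and $w=1$ elsewhere. Then $W>1/2$, $E(J|X)\le2W$ and $\delta(0\pm)=4W/3$.

By symmetry in $y$,

$$\operatorname{var}\mathcal R_0=E\sum_a\pi_a^2\phi_0^2(Z_a).$$

Observations in $\mathcal A$ contribute $O(Nh^{-2}e^{-1/h})$, and all others have $\pi_a\le1/N$. For $h=N^{-1/5}$ this gives

$$\limsup Nh\operatorname{var}\mathcal R_0\le\frac1{3W}\int K^2<\frac{4W}3\int K^2,$$

again contrary to (3.1).

## Appendix A

**Proof of Proposition 3.1.** Throughout, $N$ is large. The positive constants $c$ and $C$, and those implied by $O(\cdot)$, do not depend on $N$, $\phi$, the data or the argument $z=(y,x)$. We study the ratio $\rho=\widehat J_N/\overline J$. On $\Omega$, put

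$$q_i=\frac{\lambda_{n_i}w_i\overline J}{W_i},\qquad\widehat q_i=\frac{\lambda_{n_i}w_i\widehat J_N}{\widehat W_i}.$$

The $q_i$ are deterministic. Both $q=(q_i)$ and $\widehat q=(\widehat q_i)$ are probability vectors at each $z$, and (1.1) and (2.1) give

$$\overline Gq_i=\lambda_{n_i}=P_N\widehat q_i.\tag{A.1}$$

*Step 1: $\rho$ is essentially bounded.* On $\Omega$ we have $\rho\le\Lambda=\max_i\widehat W_i/W_i$. Where $w_i\le\widehat W_i/2$ we have $\widehat q_i\le\lambda_{n_i}\widehat J_N/2$, and elsewhere $\widehat q_i\le1$. By (A.1) and $P_N\widehat J_N=1$,

$$\lambda_{n_i}\le\lambda_{n_i}/2+P_N(w_i>\widehat W_i/2).$$

So at least $n_i/2$ observations have $w_i>\widehat W_i/2$.

By B(b) and the inequalities of Hölder and Markov, $G_j(w_i>tW_i/2)\le Ct^{-\eta}$ for all $i,j$. Fix indices $a$ and $b$, possibly equal. A union bound over subsets of the other observations gives, for a suitable constant $C_0$ and all $t\ge C_0$,

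$$\Pr(\Omega\cap\{\Lambda>t\}\,|\,Z_a,Z_b)\le\sum_i2^N(Ct^{-\eta})^{n_i/2-2}\le(C_0/t)^{cN}.$$

By A2, $\Omega$ can fail only if, for some edge $(i,j)$, $w_i$ vanishes on the whole $j$th sample. This has conditional probability at most $Ce^{-cN}$.

Define $Q=(\Lambda-C_0)_+$ on $\Omega$, and $Q=1$ off $\Omega$. Integrating the tail bound, we obtain

$$0\le\rho\le C_0+Q,\qquad E(Q+Q^2\,|\,Z_a,Z_b)\le C/N.\tag{A.2}$$

*Step 2: $\rho$ is nearly linear in a vector of averages.* Let $U$ be the vector that lists the numbers $(P_N-\overline G)(q_iq_j)$ and $(P_N-\overline G)(\overline Jq_i)$, $1\le i,j\le s$. We claim that there are nonrandom linear forms $\ell_z$, of norm at most $C$, such that

$$|\rho(z)-1|\le C[\min(1,|U|)+Q],\qquad|\rho(z)-1-\ell_z(U)|\le C(|U|^2+Q).\tag{A.3}$$

Off $\Omega$, or when $|U|$ exceeds a fixed constant, both bounds follow from (A.2) for any such forms. So assume that $\Omega$ holds and that $|U|$ is below a sufficiently small constant.

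Let $v_i$ be proportional to $W_i/\widehat W_i$, scaled so that $\max_iv_i=1$. Then $\widehat q_i=q_iv_i/q^Tv$, and $\rho$ is proportional to $1/q^Tv$. Put $\kappa_i=(\overline G-P_N)q_i$, which is linear in $U$ because $\sum_jq_j=1$. By (A.1),

$$\kappa_i=P_N(\widehat q_i-q_i)=\sum_j\widehat\gamma_{ij}(v_i-v_j),\qquad\widehat\gamma_{ij}=P_N\Big(\frac{q_iq_j}{q^Tv}\Big).\tag{A.4}$$

The numbers $\gamma_{ij}=\overline G(q_iq_j)$ are at least $c$ on the edges of the graph in A2. Since $q^Tv\le1$, we have $\widehat\gamma_{ij}\ge P_N(q_iq_j)\ge c/2$ on these edges. Every vertex is joined by a path to a vertex at which $v_i=1$. Multiplying (A.4) by $v_i-1$ and summing over $i$ therefore gives

$$|v-\mathbf 1|^2\le C\sum_{i<j}\widehat\gamma_{ij}(v_i-v_j)^2=C\kappa^T(v-\mathbf 1)\le C|U|\,|v-\mathbf 1|.$$

Hence $v=\mathbf 1+O(|U|)$, and so $\widehat\gamma_{ij}=\gamma_{ij}+O(|U|)$.

Equation (A.4) now reads $Lv=\kappa+O(|U|^2)$, where $(Lv)_i=\sum_j\gamma_{ij}(v_i-v_j)$. By the same path argument, the null space of $L$ consists of the constant vectors and its pseudo-inverse $L^+$ has norm at most $C$. With $\theta=L^+\kappa$ and $\overline v=s^{-1}\sum_iv_i$, we get $v=\overline v\mathbf 1+\theta+O(|U|^2)$. Thus $\rho$ is proportional to

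$$\rho_0=\overline v/q^Tv=1-q^T\theta+O(|U|^2).$$

The normalization $P_N(\overline J\rho)=1$ gives $\rho=\rho_0/P_N(\overline J\rho_0)$. Here $P_N(\overline Jq)=Fq+O(|U|)$ and $P_N\overline J=1+\zeta$, with $\zeta$ linear in $U$. Consequently

$$\rho(z)=1-\zeta-[q(z)-Fq]^T\theta+O(|U|^2),$$

which proves (A.3).

*Step 3: conditioning.* The vector $U$ is a sum of $N$ independent centered terms. The $a$th has norm at most $Ct_a$, where $t_a=[1+J(Z_a)]/N$. Moreover $E|U|^2\le C(1+F\overline J)/N\le C/N$ by B(a). Therefore

$$|E(U|Z_a)|\le Ct_a,\qquad E(|U|^2\,|\,Z_a,Z_b)\le C(N^{-1}+t_a^2+t_b^2).$$

Write $d_a=\rho(Z_a)-1$ and $\tau_a=\tau(Z_a)=\min(1,t_a)$, and note that $\tau_a\ge1/N$. By (A.2) and (A.3),

$$|E(d_a|Z_a)|\le C\min(1,t_a+t_a^2)\le C\tau_a,\qquad E(|d_ad_b|\,|\,Z_a,Z_b)\le C(\tau_a+\tau_b).\tag{A.5}$$

Now let

$$D=\widehat F_N\phi-P_N(\overline J\phi)=\frac1N\sum_a\overline J(Z_a)\phi(Z_a)\,d_a.$$

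By (3.4) and the first bound in (A.5), $|ED|\le CF(\tau|\phi|)$. Expanding $D^2$ and applying the second bound to the terms with $a=b$ and $a\ne b$ gives

$$ED^2\le\frac CN\,F(\tau\overline J\phi^2)+C\,F|\phi|\;F(\tau|\phi|).$$

Since $F|\phi|\le\beta(\phi)$ and $F(\tau|\phi|)\le\beta(\phi)/N$, these are (3.5) and (3.6). ∎

## Appendix B

**Proof of Theorem 3.1.** We apply Proposition 3.1 to the functions $\phi_k$ in (2.2). They vanish unless $x$ lies in an interval $I_h$ of length $O(h)$ around $x_0$. On $I_h$ we have $Y-m_p(X)=\epsilon+o(1)$ uniformly. Also, $E[(1+\epsilon^2)J|X=t]$ is bounded for $t\ne x_0$ near $x_0$, by B(c) and the finiteness of $\delta(x_0\pm)$. Hence

$$E[\overline J\,(Y-m_p(X))^2\,|\,X=t]=\delta(t)+o(1)$$

uniformly on $I_h\setminus\{x_0\}$. The substitution $x=x_0+hu$ and dominated convergence give

$$hF(\overline J\phi_k\phi_l)\to\frac{e_{k+1}^T\mathbf S_0^{-1}\mathbf V(x_0)\mathbf S_0^{-1}e_{l+1}}{f_X(x_0)}.\tag{B.1}$$

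For every $M$ we have $\tau\le(1+M)/N+1_{[J>M]}$, so (B.1) and B(c) yield $F(\tau J\phi_k^2)=o(h^{-1})$. The Cauchy–Schwarz inequality, applied to the two factors of $\phi_k$ with weight $1+J$, gives

$$\beta(\phi_k)^2\le Ch^{-1}\big[h+E(\epsilon^21_{[X\in I_h]})\big].\tag{B.2}$$

This is $o(h^{-1})$ because $E\epsilon^2<\infty$. It is $O(1)$ if $\sigma^2$ is bounded near $x_0$.

*Covariance.* By independence,

$$N\operatorname{cov}\big(P_N(\overline J\phi_k),P_N(\overline J\phi_l)\big)=F(\overline J\phi_k\phi_l)-\sum_i\lambda_{n_i}G_i(\overline J\phi_k)\,G_i(\overline J\phi_l).$$

The sum is $o(h^{-1})$, since $|G_i(\overline J\phi_k)|\le\beta(\phi_k)/\lambda_{n_i}$. By (3.6), $\widehat F_N\phi_k-P_N(\overline J\phi_k)$ has mean square $o((Nh)^{-1})$. Part (a) now follows from (B.1), (2.2) and the Cauchy–Schwarz inequality.

*Mean.* By (3.5) and (B.2), $r_N=E\widehat F_N\phi_k-F\phi_k$ has the stated orders. Further,

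$$F\phi_k=\int K_k^*(u)\psi(hu)du,\qquad\psi(t)=(m-m_p)(x_0+t)\,\frac{f_X(x_0+t)}{f_X(x_0)},$$

and $\int u^{l+1}K_k^*(u)du=e_{k+1}^T\mathbf S_0^{-1}\mathbf c_l$. Taylor's theorem gives $\psi(t)=a_1t^{p+1}+o(|t|^{p+1})$ with $a_1=m^{(p+1)}(x_0)/(p+1)!$. This proves (b).

Under the conditions of (c), $\psi(t)=a_1t^{p+1}+a_2t^{p+2}+o(|t|^{p+2})$, where $a_2$ is the expression in square brackets in (3.3). It remains to see that the first term contributes nothing. Let $\Sigma=\operatorname{diag}(1,-1,\ldots,(-1)^p)$. By A3(d), $\Sigma$ commutes with $\mathbf S_0$ and $\Sigma\mathbf c_p=(-1)^{p+1}\mathbf c_p$. Hence

$$e_{k+1}^T\mathbf S_0^{-1}\mathbf c_p=(-1)^{p+1-k}\,e_{k+1}^T\mathbf S_0^{-1}\mathbf c_p,$$

so this number is zero when $p-k$ is even. This proves (c). ∎
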